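# One Good Expert Is Enough: Finding the True Winner with Few Rank Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m$ votes on a set of candidates that has a true ranking. One unknown vote is close to the truth, the others are arbitrary, and an algorithm may adaptively query the exact true rank of a candidate. We give a deterministic polynomial-time algorithm that finds the true winner with $O(t+\log m)$ queries whenever some vote is within Footrule distance $t\ge1$ of the truth, however many candidates there are. The algorithm is told neither the size of the error nor how it is measured. Yet for every symmetric norm on positional errors, every error bound and every $m$, its worst-case number of queries is optimal among deterministic algorithms up to an absolute constant. With a budget of $k\ge C\log 2m$ queries, for an absolute constant $C$, a randomized algorithm achieves expected rank $1+O(t\log(2m)/k)$ under the Footrule assumption. For fixed $m$ and such $k$, the optimal worst-case expected rank of the best queried candidate grows like $t$ if $k<m$ and like $\sqrt t$ if $k\ge m$.

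## 1 Introduction and related work

When experts rank candidates of objectively different quality, their votes can be read as corrupted copies of one true ranking. Procaccia, Shah and Zick [PSZ15] studied how well that ranking can be recovered when the corruption is adversarial and the average error of the votes is at most $t$. Under the same assumption, with error measured by the Footrule distance, Jaffer, Mohanty and Wang [JMW17] showed how to select a candidate of expected true rank $O(\sqrt t)$. Their abstract also proposes queries that reveal the true rank of a chosen candidate, although their paper contains no result about such queries.

A bound on the average error is a strong assumption, since it forces most of the panel to be competent. We show that a few rank queries make it unnecessary. One good voter is enough, even if all the others collude. Trying the voters one after another would cost a number of queries linear in the size of the panel, and so can recovering the whole ranking. Finding the winner costs only logarithmically many.

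Formally, $N$ is a set of $n$ candidates, and the votes $r_1,\dots,r_m$ and the truth $r^*$ are bijections from $N$ to $[n]$. A query to $j$ returns $r^*(j)$. An algorithm may output only candidates that it has queried. The error vector of voter $i$ is $e_i(j)=|r_i(j)-r^*(j)|$. Its sum is the Footrule distance and its largest entry is the maximum displacement. Let $E_i(\ell)$ be the sum of its $\ell$ largest entries, padding with zeros if needed, and let $T_i(b)$ be the sum of its entries that exceed $b$. Logarithms are in base 2.

Our main algorithm (Theorem 2.5) finds the true top $p$ candidates, in order, with $p+O(\Lambda)$ queries, where

$$\Lambda=\min_{i\in[m]}\ \min_{\ell\in\{1,2,\dots\}}\big(\ell+E_i(\ell)+m2^{-\ell}\big).$$

Thus it pays for $\log m$ and for roughly the $\log m$ largest errors of the best voter. Suppose that some vote is within distance $t$ of the truth in a given symmetric norm. For $p=1$, no deterministic algorithm improves on ours by more than a constant factor in the worst case, even if it is designed for that norm and that $t$ (Theorem 3.2). Worst cases are taken over all $n$. Together with a simpler argument for the Cayley distance, this gives the following for $t\ge 1$, covering all four metrics of [PSZ15].

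| Some vote is within distance $t$ in | Deterministic queries to find the winner |
|---|---|
| Footrule, Kendall tau or Cayley distance | $\Theta(t+\log m)$ |
| Euclidean distance | $\Theta\big(t\sqrt{\log(2+m/t)}+\log m\big)$ |
| Maximum displacement | $\Theta\big(t\log(2+m/t)\big)$ |

For smaller budgets, a randomized algorithm with $O(b\log 2m)$ queries achieves expected rank $1+O(\min_iT_i(b)/b)$, for any integer $b\ge1$ (Theorem 2.9). Errors of size at most $b$ therefore cost nothing. We also show that the $\sqrt t$ rate of [JMW17] returns exactly when the budget reaches $m$ (Corollary 3.5).

Other work on worst-case votes includes [BKP17], which also bounds the average error, and [LM21], which tolerates a small corrupted fraction of votes drawn from a Mallows model. The idea of overcoming an adversarial majority with a few verified values comes from [SVC16, CSV17]. In the rating model of [SVC16], the number of verifications is inversely proportional to the fraction of items sought, so it is at least linear in $n$ for a single winner. Bai and Coester [BC23] sort as well as the best of many predictors, using at least $n-1$ comparisons. Our bounds do not depend on $n$.

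Our weight updates follow the weighted majority algorithm [LW94]. Its use with queries is classical [Heg95], and [AMM26] adapts it to learning rankings from counterexamples. Median positions are used in [JMW17]. Measuring flow across a cut, and the path-extending adversary of Lemma 3.1(a), are familiar from fixed-point search [HPV89]. The main new step is a local test that either finds the winner or contradicts half of the panel.

## 2 Algorithms and Upper Bounds

### 2.1 Background and Motivation

We start with a good voter who places nearly everyone exactly. The Cayley distance between two rankings is the least number of transpositions that turns one into the other.

**Proposition 2.1.** *If some vote is within Cayley distance $t$ of $r^*$, the winner can be found deterministically with at most $1+2.5(t+\log m)$ queries.*

*Proof.* Give every voter weight 1. Consider the pairs (candidate, position) supported by more than half of the weight. Any two have a common supporter, so they form a partial matching. Extend it to a ranking and query the first candidate $j$ of that ranking.

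If $j$ is not the winner, at least half of the weight has misplaced $j$. Halve the weights of those voters, repair each of their votes by the transposition that puts $j$ in its true position, and repeat. A repair splits a fixed point off a cycle of the error permutation, so it lowers the Cayley distance by one. After $K$ unsuccessful queries, the good voter has weight at least $2^{-t}$ and the total weight is at most $m(3/4)^K$. Hence $K\le2.5(t+\log m)$. □

This argument gives nothing when the good voter is slightly wrong about everyone. Suppose that voter $c$ moves candidate $c$ to the top of an otherwise common list. The other candidates shift by at most one place, and noise can hide that shift in any single answer. However, the shift can still be detected by counting the candidates that cross a given position.

Fix an integer $b\ge1$ and reference positions $s_j\in[n]$ for $j\in N$. For any map $\rho:N\to[n]$, define

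$$J(\rho)=\{j:|\rho(j)-s_j|>2b\},\qquad F_\rho(x)=\sum_{j\in J(\rho)}\big(\mathbf 1[\rho(j)\le x]-\mathbf 1[s_j\le x]\big).$$

This is the net number of long moves towards the top that $\rho$ predicts across position $x$. For an integer $z\ge1$, define the *window* $W(z)=\{j:|s_j-z|\le3b\}$ and

$$\begin{aligned}\nu(z)&=\sum_{j\notin W(z)}\big(\mathbf 1[r^*(j)\le z]-\mathbf 1[s_j\le z]\big)\\&=\min(z,n)-|\{j\in W(z):r^*(j)\le z\}|-|\{j\notin W(z):s_j\le z\}|.\end{aligned}\tag{1}$$

The second line holds because $r^*$ is a bijection. So although $\nu(z)$ describes the candidates outside the window, we can compute it by querying those inside.

Call $j$ a *surprise* if $|r^*(j)-s_j|>b$, and let $f(z)$ count the surprises in $W(z)$. The other members of $W(z)$ have distinct true ranks in $[z-4b,z+4b]$, so

$$|W(z)|-f(z)\le8b+1.\tag{2}$$

Call $j$ an *outlier* of $\rho$ if $|\rho(j)-r^*(j)|>b$, and let $I_j$ be the closed interval between $\rho(j)$ and $r^*(j)$. Let $o_\rho(z)$ count the outliers with $j\in W(z)$ or $z\in I_j$.

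**Lemma 2.2.** *For every $\rho$ and $z$,*
$$F_\rho(z-b)-f(z)-o_\rho(z)\ \le\ \nu(z)\ \le\ F_\rho(z+b)+f(z)+o_\rho(z).$$

*Proof.* Let $W=W(z)$ and $x\in\{z-b,z+b\}$. If $j\notin W$, then $\mathbf 1[s_j\le x]=\mathbf 1[s_j\le z]$. If also $j\notin J(\rho)$, both equal $\mathbf 1[\rho(j)\le x]$. Therefore

$$F_\rho(x)-\nu(z)=\sum_{j\notin W}\big(\mathbf 1[\rho(j)\le x]-\mathbf 1[r^*(j)\le z]\big)+\sum_{j\in W\cap J(\rho)}\big(\mathbf 1[\rho(j)\le x]-\mathbf 1[s_j\le x]\big).$$

Every $j$ in the second sum is a surprise or an outlier. For $x=z-b$, a term of the first sum is positive only if $\rho(j)\le z-b$ and $r^*(j)>z$. For $x=z+b$, it is negative only if $\rho(j)>z+b$ and $r^*(j)\le z$. In both cases $j$ is an outlier with $z\in I_j$. □

Our reference positions will be weighted medians. The weighted median of the voters' values is the least $v$ such that values at most $v$ carry at least half of the weight. If $s_j$ is the weighted median of the $r_i(j)$, then

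$$j\text{ is a surprise}\ \Longrightarrow\ \text{voters with }e_i(j)>b\text{ carry at least half of the weight.}\tag{3}$$

### 2.2 The deterministic algorithm and its analysis

If a top position is unaccounted for, there is a net flow towards it. At the bottom of the list the flow is zero. The algorithm tests the place where the panel predicts that the flow ends. Where earlier answers already determine the flow, it uses them instead of the panel's prediction.

**Algorithm 1.** The parameters are $b\ge1$ and $p\in[n]$, and some candidates may have been queried beforehand. Give every voter weight 1. Repeat the following round until all ranks in $[p]$ have appeared as answers.

1. Let $\rho_i(j)=r^*(j)$ if $j$ has been queried, and $\rho_i(j)=r_i(j)$ otherwise. Let $s_j$ be the weighted median of the $\rho_i(j)$. Put $F_i=F_{\rho_i}$ and
$$D(x)=\min(x,n)-|\{j:s_j\le x\}|.$$
An integer $x\ge1$ is *settled* if no unqueried $j$ has $|s_j-x|\le b$. A settled $x$ is *active* if $D(x)\ge1$. An unsettled $x$ is *active* if the voters with $F_i(x)\ge1$ carry at least half of the weight. These definitions stay fixed during the round.

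2. If some unqueried $j$ has $s_j\le p+b$, let $U=\{j\}$ and call this a *top round*. Otherwise call it a *cut round*, choose $z$ so that $z-b$ is the largest active integer, and let $U$ be the unqueried part of $W(z)$.

3. Query the members of $U$ one at a time. At the first surprise $j$, halve the weight of every voter with $e_i(j)>b$ and end the round.

4. In a cut round without a surprise, multiply by $1-|U|/(20b)$ the weight of every voter who violates
$$F_i(z-b)\le\nu(z)\le F_i(z+b).$$

In a cut round, $p$ is settled, and $D(p)\ge1$ because it counts the ranks in $[p]$ not yet seen. No $x\ge n$ is active. So $z$ exists. By (2), a round makes at most $8b+2\le10b$ queries.

**Lemma 2.3.** *Whenever step 4 applies, $U$ is nonempty and the penalized voters carry at least half of the weight.*

*Proof.* Let $s'_j=r^*(j)$ for $j\in W(z)$ and $s'_j=s_j$ otherwise. Define $D'$ from $s'$ as $D$ was defined from $s$. By (1), $D'(z)=\nu(z)$. For $x\in[z-b,z+b]$, any $j$ with $s'_j=x$ belongs to $W(z)$ and has true rank $x$. There is at most one such $j$, and none if $x>n$. Hence

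$$D'(z-b)\le\nu(z)\le D'(z+b).$$

Also $D'(x)=D(x)$ for every settled $x$. Indeed, only the members of $U$ move, and they start more than $b$ from $x$ and move by at most $b$.

Suppose $\nu(z)\le0$. Since $z-b$ is active and $D'(z-b)\le0$, it is unsettled. So at least half of the weight has $F_i(z-b)\ge1>\nu(z)$.

Suppose $\nu(z)\ge1$. Since $z+b$ is not active and $D'(z+b)\ge1$, it is unsettled. So at least half of the weight has $F_i(z+b)\le0<\nu(z)$.

In both cases the unsettled point supplies a member of $U$. □

Call a query *wasted* if its answer exceeds $p$. No candidate is queried twice, so at most $p$ queries are not wasted.

**Lemma 2.4.** *If Algorithm 1 has wasted $K$ queries by the end of a round, then the share of the total weight held by any voter $i$ is at least*
$$\frac1m\,2^{(K-2b-90T_i(b))/(30b)}.$$

*Proof.* Top rounds without a surprise receive answers at most $p+2b$, so together they waste at most $2b$ queries. By (3) and Lemma 2.3, any other round with $q$ queries multiplies the total weight by at most $1-q/(40b)\le2^{-q/(30b)}$. The total weight is thus at most $m2^{-(K-2b)/(30b)}$.

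Write $T=T_i(b)$. Voter $i$ is penalized in step 3 at most once per outlier of $r_i$, hence at most $T/b$ times.

Suppose $i$ is penalized in step 4. Then $f(z)=0$, and Lemma 2.2 gives an outlier $j$ of $\rho_i$ with $j\in W(z)$ or $z\in I_j$. Necessarily $\rho_i(j)=r_i(j)$. In either case $z$ is within $4b$ of $I_j$, so every answer in the round is within $8b$ of $I_j$. There are $e_i(j)+16b+1\le17e_i(j)$ such integers. Answers never repeat, so all rounds of this kind together contain at most $17T$ queries.

For $q\le10b$ we have $1-q/(20b)\ge2^{-q/(10b)}$. The weight of $i$ is therefore at least $2^{-T/b-17T/(10b)}\ge2^{-3T/b}$. Dividing by the total weight proves the lemma. □

It remains to choose $b$, and to finish once few voters have a substantial share of the weight.

**Algorithm 2.** For $B=1,2,4,\dots$, run the following stage, keeping all earlier answers. Stop as soon as all ranks in $[p]$ have appeared.

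1. Let $\ell$ be the least positive integer with $m2^{-\ell}\le B$, and let $b=\lceil B/\ell\rceil$.
2. Run Algorithm 1 with fresh weights, until the end of the first round by which this run has wasted at least $152B$ queries.
3. For each voter holding at least a $1/B$ share of the weight, query the unqueried candidates among that voter's first $p+B$. Abandon the voter at the first answer exceeding $p+2B$.

**Theorem 2.5.** *For every profile, every true ranking and every $p\in[n]$, Algorithm 2 finds the true top $p$ candidates in polynomial time with at most $p+660\Lambda$ queries.*

*Proof.* Since $b\le B$, step 2 wastes at most $162B$ queries. Step 3 receives at most $2B$ answers in $(p,p+2B]$ and abandons at most $B$ voters. So a stage wastes at most $165B$ queries.

We claim that any stage with $B\ge\Lambda$ finishes the task. Let $i$ and $\ell^*$ attain $\Lambda$. Then $\ell\le\ell^*\le B$, so $E_i(\ell)\le B$ and $B\le b\ell\le2B$. Fewer than $\ell$ entries of $e_i$ can exceed $b$, so $T_i(b)\le B$. If the algorithm reaches step 3, Lemma 2.4 gives $i$ a share of at least

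$$2^{60B/(30b)}/m\ge2^\ell/m\ge1/B.$$

All errors of $i$ are at most $B$. Thus $i$ is never abandoned, and the first $p+B$ candidates of $r_i$ include the true top $p$. This proves the claim.

The last stage has $B<2\Lambda$, so the values of $B$ sum to less than $4\Lambda$, which gives the query bound. Every round queries a new candidate, so there are at most $n$ rounds in all. The weights are rational numbers of polynomial length, and the running time is polynomial. □

A *symmetric norm* is a norm on finitely supported real sequences that is invariant under permutations and sign changes of the coordinates. Such a norm is monotone in the absolute values of the coordinates. Let $\varphi(\ell)$ be the norm of a sequence of $\ell$ ones, and put

$$A(\ell)=\ell+\frac{t\ell}{\varphi(\ell)},\qquad\Lambda^*(t,m)=\min_{\ell\ge1}\big(A(\ell)+m2^{-\ell}\big).$$

**Corollary 2.6.** *If $\|e_i\|\le t$ for some voter $i$ and some symmetric norm, Algorithm 2 finds the winner with at most $1+660\Lambda^*(t,m)$ queries.*

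*Proof.* Keep the $\ell$ largest entries of $e_i$, set the others to zero, and average over all permutations of the kept entries. The norm does not increase, so $\varphi(\ell)E_i(\ell)/\ell\le t$. Hence $\Lambda\le\Lambda^*$. □

The algorithm also handles probabilistic noise. The Mallows model with parameter $\theta\in(0,1)$ draws a ranking with probability proportional to $\theta$ raised to its Kendall tau distance from $r^*$.

**Corollary 2.7.** *Let $n\ge2$. Suppose one vote is drawn from a Mallows model with fixed $\theta$, and an adversary who sees it and $r^*$ chooses the others. With probability at least $1-1/n$, Algorithm 2 finds the winner within $O(\log n\cdot\log2m)$ queries.*

*Proof.* By [BP15, Theorem 1.1], the Mallows vote satisfies $\Pr[e_i(j)\ge x]\le2\theta^x$ for every $j$ and every integer $x\ge1$. By a union bound, all its errors are $O(\log n)$ with the stated probability. Take $\ell=\lceil\log2m\rceil$ in the definition of $\Lambda$. □

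### 2.3 The randomized algorithm and its analysis

With a smaller budget we aim for a good expected rank. If many top positions are unaccounted for, many units of flow run towards them. We test a random unit, which the good voter's outliers are unlikely to affect. To *blame* a voter is to halve that voter's weight.

**Algorithm 3.** The parameter is an integer $b\ge1$. If $n<20b$, query everyone. Otherwise give every voter weight 1, let $L=\lceil\log m\rceil+2$, and run $5L$ of the rounds below. Output the best candidate queried. In each round, $s_j$ is the weighted median of the original $r_i(j)$, $F_i=F_{r_i}$, and $M(x)$ is the weighted median of the $F_i(x)$.

1. Query a set $P$ of $20b$ candidates with the smallest $s_j$. Let $a$ be the best true rank in $P$, and let $\bar s=\max_{j\in P}s_j$. If $a=1$, stop.

2. If $a>100b$ and $\bar s\le a/2$, pick $j\in P$ uniformly, blame the voters with $r_i(j)\le s_j$, and end the round.

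3. Let $z_0=\min(a-1,b)$. Let $R=z_0$ if $a\le100b$, and $R=\lceil a/4\rceil$ otherwise. Pick $\lambda\in[R]$ uniformly. Let $z$ be the largest point of the grid $\{z_0,z_0+2b,z_0+4b,\dots\}$ with $M(z-b)\ge\lambda$. If there is none, let $z=z_0$.

4. If $|W(z)|\ge20b$, query its members in uniformly random order until a surprise $j$ appears. Blame the voters with $e_i(j)>b$, and end the round.

5. Otherwise query all of $W(z)$, and write $\nu=\nu(z)$ and $f=f(z)$.
   - (a) If $\lambda>\nu+f$, blame the voters with $F_i(z-b)\ge\lambda$.
   - (b) If $\lambda\le\nu-f$, blame the voters with $F_i(z+b)<\lambda$.
   - (c) Otherwise $f\ge1$. Pick a surprise $j\in W(z)$ uniformly and blame the voters with $e_i(j)>b$.

By (2), a round makes at most $40b$ queries. Given the truth, the value of $a$ is determined by the earlier rounds.

**Lemma 2.8.** *A round with $a>1$ blames at least half of the weight. Conditioned on the earlier rounds, it blames voter $i$ with probability at most $2400\,T_i(b)/(ab)$.*

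*Proof.* We first show that if step 3 is reached with $a>100b$, then some grid point qualifies. Here $\bar s>a/2$. Choose $x\in[\bar s-4b,\bar s-2b-1]$ with $x+b$ on the grid, and let $X$ be the first $x$ candidates of any voter $u$. Each member of $X\setminus P$ contributes $1$ to $F_u(x)$, and only members of $P\setminus X$ can contribute $-1$. Thus

$$F_u(x)\ge x-20b>a/2-24b\ge R,$$

and so $M(x)\ge\lambda$.

Half of the weight is blamed in step 2 by the definition of $s_j$, and in steps 4 and 5(c) by (3). The choice of $z$ gives $M(z+b)<\lambda$, which covers step 5(b). Step 5(a) is covered if some grid point qualifies. If none does, then $a\le100b$ and $z=z_0=R$. In step 5, the set $W(z)=\{j:s_j\le z+3b\}$ then has fewer than $20b$ members, so it lies in $P$. Since $z<a$, equation (1) gives $\nu=z\ge\lambda$, and step 5(a) does not occur. This proves the first assertion.

Write $T=T_i(b)$. Step 2 blames $i$ only if $e_i(j)\ge a/2>b$. At most $2T/a$ candidates have such an error, so the probability is at most $T/(10ab)$.

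Now suppose step 3 is reached. Fix a grid point $z$, and write $W=W(z)$ and $o=o_{r_i}(z)$. We claim that the probabilities of blaming $i$ given $\lambda$, summed over the values of $\lambda$ that lead to $z$, total at most $4o$.

Suppose $|W|\ge20b$. The chosen surprise is uniform among at least $|W|/2$ surprises, by (2), so each probability is at most $2o/|W|$. It suffices to show that at most $|W|$ values of $\lambda$ lead to $z$. If $a\le100b$, this holds because $R\le b$. Otherwise each such value satisfies $M(z+b)<\lambda\le M(z-b)$. Every voter $u$ has $F_u(z-b)\le F_u(z+b)+|W|$, and the same inequality passes to the medians.

Suppose $|W|<20b$. By Lemma 2.2, step 5(a) blames $i$ only if $\nu+f<\lambda\le\nu+f+o$, and step 5(b) only if $\nu-f-o<\lambda\le\nu-f$. Step 5(c) occurs for at most $2f$ values of $\lambda$ and blames $i$ with probability at most $o/f$. The total is at most $4o$, as claimed.

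An outlier $j$ lies in at most four grid windows, and $I_j$ contains at most $1+e_i(j)/(2b)$ grid points. Since $e_i(j)>b$, we get $\sum_zo_{r_i}(z)\le6T/b$. Finally $R\ge a/100$, so the probability of blaming $i$ is at most $24T/(bR)\le2400T/(ab)$. □

**Theorem 2.9.** *Algorithm 3 makes at most $200bL$ queries and returns a candidate of expected rank $1+O(\min_iT_i(b)/b)$. In particular, if some vote is within Footrule distance $t$ of the truth, then any budget $k\ge200L$ gives expected rank $1+O(t\log(2m)/k)$, without knowledge of $t$.*

*Proof.* Fix $i$ and put $\tau=2400T_i(b)/b$. If the output has rank greater than $x\ge1$, then all $5L$ rounds were run, each with $a>x$. The final total weight is then at most $m(3/4)^{5L}\le m4^{-L}\le2^{-L}$, so $i$ was blamed in at least $L$ rounds. By Lemma 2.8 and a union bound over sets of $L$ rounds,

$$\Pr[\text{rank}>x]\le\binom{5L}{L}\Big(\frac\tau x\Big)^L\le\Big(\frac{14\tau}x\Big)^L.$$

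As $L\ge2$, the expected rank is at most $1+\int_0^\infty\min\{1,(14\tau/x)^2\}\,dx=1+28\tau$. For the last statement take $b=\lfloor k/(200L)\rfloor$ and use $T_i(b)\le t$. □

## 3 Lower bounds and Tightness

We begin by showing that Corollary 2.6 is tight for every symmetric norm. We may assume throughout that algorithms do not repeat queries.

**Lemma 3.1.** *Consider any deterministic algorithm that makes at most $k$ queries.*

*(a) It misses the winner on some instance in which every vote is within Footrule distance $2k$ and Cayley distance $k$ of the truth.*

*(b) If $b,\ell\ge1$ are integers with $k\le b\ell$ and $k<m2^{-\ell}$, it misses the winner on some instance in which one voter's errors are each at most $2(b-1)$ and sum to at most $2k$.*

*Proof.* (a) Let every vote be the identity on $[k+1]$. Call the smallest unqueried candidate the *head*. Answer a query to the head with the index of the next head, and any other query $j$ with $j$. At the end, give the head rank 1 and leave the other unqueried candidates in place. The truth is one increasing cycle through the successive heads, so both distance bounds hold.

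(b) Let $N=[m]$. For $S\subseteq[m-1]$, write $j^-$ for the largest integer smaller than $j$ that is not in $S$. For $c\in[m]\setminus S$, define

$$r_{S,c}(j)=\begin{cases}1&j=c,\\j+1&j<c\text{ or }j\in S,\\j^-+1&j>c\text{ and }j\notin S.\end{cases}$$

This is a ranking, since rank $j+1$ goes either to $j$ or to the next candidate outside $S$. Voter $c$ submits $r_{\emptyset,c}$. If the truth is $r_{S,c}$, this voter errs only on candidates $j>c$. The error is 1 for $j\in S$, and otherwise it is the length of the run of $S$ immediately preceding $j$. The errors therefore sum to at most $2|S|$.

Split $[m]$ into consecutive blocks of size $b$, with a possible remainder. A query is *critical* if it goes to the last unqueried member of a full block. There are at most $\ell$ critical queries. The adversary starts with $S=\emptyset$, $u=0$ and $v=m$, and calls the members of $(u,v]\setminus S$ *live*. It treats a query $j$ as follows.

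- If $j\le u$, it answers $j+1$. If $j>v$, it answers $j^-+1$.
- If $j$ is live, $j\ne v$, and the query is not critical, it adds $j$ to $S$ and answers $j+1$.
- Otherwise, if at least as many live candidates are larger than $j$ as are smaller, it sets $u=j$ and answers $j+1$. If not, it sets $v=j^-$ and answers $j^-+1$.

A noncritical query removes at most one live candidate, and a critical query leaves at least $(y-1)/2$ out of $y$. So at least $m2^{-\ell}-k>0$ candidates always remain live. The live candidates are exactly the unqueried members of $(u,v]$, and they include $v$. Only candidates smaller than $v$ enter $S$, so $j^-$ never changes once $j>v$. Hence all answers agree with $r_{S,c}$ for the final $S$ and any final live $c$, and this $c$ was never queried.

The set $S$ contains no full block. So its runs have length at most $2b-2$, and it is empty if $b=1$. □

**Theorem 3.2.** *Fix a symmetric norm, $t\ge0$ and $m\ge1$. Any deterministic algorithm that finds the winner whenever some voter has $\|e_i\|\le t$ makes at least $\Lambda^*(t,m)/20$ queries on some such instance.*

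*Proof.* Let $Q$ be its worst-case number of queries. Since $\|e\|\le\varphi(1)\sum_je(j)$, Lemma 3.1(a) gives $Q\ge\lfloor t/(2\varphi(1))\rfloor+1\ge A(1)/3$.

Next fix $\ell$ and put $b=1+\lfloor t/(4\varphi(\ell))\rfloor$, so that $A(\ell)\le5b\ell$. The error vector in Lemma 3.1(b) is zero if $b=1$. Otherwise its entries lie in $[0,2b]$ and sum to at most $2b\ell$. It is then a convex combination of vectors with at most $\ell$ nonzero entries, each equal to $2b$. Its norm is thus at most $2b\varphi(\ell)\le4(b-1)\varphi(\ell)\le t$. It follows that

$$Q\ge\min\{b\ell,\ m2^{-\ell}\}\ge\min\{A(\ell)/5,\ m2^{-\ell}\}.$$

Let $\ell_0$ be the least positive integer with $A(\ell_0)\ge m2^{-\ell_0}$. Then $\Lambda^*\le2A(\ell_0)$. If $\ell_0=1$, the first bound finishes the proof. Otherwise the second gives $Q\ge A(\ell_0-1)/5\ge A(\ell_0)/10$, because $\varphi$ is nondecreasing. □

To obtain the table in Section 1, let $t\ge1$, $\mu=\log(2+m/t)$ and $\varphi(\ell)=\ell^{1/\gamma}$ with $\gamma\in\{1,2,\infty\}$. Then $\Lambda^*=\Theta(\mu+t\mu^{1-1/\gamma})$. Indeed, $\ell=\lceil\mu\rceil$ gives the upper bound, and any $\ell<\mu/2$ has $m2^{-\ell}=\Omega(t\mu)$. Also $\mu+t=\Theta(t+\log m)$. The Footrule distance lies between the Kendall tau distance and twice that distance [DG77]. The Cayley case follows from Proposition 2.1, Lemma 3.1(a), and Theorem 3.2 with $t=0$.

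We turn to randomized algorithms. With too few queries, no guarantee independent of $n$ is possible.

**Theorem 3.3.** *Let $b\ge1$ be an integer and let $1\le k\le\frac b{32}\log\frac mb$. For every $h$, there are a profile and a distribution over true rankings such that some vote always has maximum displacement at most $2b$ (and is exact if $b=1$), while every randomized $k$-query algorithm misses the top $h$ candidates with probability at least $1/2$.*

*Proof.* Take $h$ copies of a list $c_1,G_1,c_2,G_2,\dots,c_m,G_m$. Each $c_x$ is a candidate, each group $G_x$ with $x<m$ has $b$ candidates, and $G_m$ has one. In each copy, give all candidates but the last consecutive *home* positions after position $h$, using disjoint ranges for different copies.

An index $i\in[m]$ and a *mark* $a_x\in G_x$ in every group of every copy determine a ranking. In copy $u$, candidate $c_i$ gets rank $u$, the mark $a_i$ takes the home of $c_i$, and each $a_x$ with $x>i$ takes the home of $a_{x-1}$. Everyone else stays at home. Voter $i$ uses index $i$ and arbitrary fixed marks. The truth uses a uniform index and independent uniform marks. Two rankings with the same index differ by at most $2b$ on every candidate, and coincide if $b=1$.

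It suffices to consider a deterministic algorithm. Stop it at *contact*, meaning its first query to a copy of $c_i$ or $a_i$. Before contact, every answer is the home position, except that a query to $a_x$ with $x>i$ reveals the identity of $a_{x-1}$. A *hit* is a query to a mark $a_x$, $x<m$, that has not been revealed in this way.

Condition on $i$, on the answers so far, and on which queries went to marks. A mark that has been neither revealed nor queried is uniform among the unqueried members of its group. So a query to a group with fewer than $b/2$ earlier queries is a hit with probability at most $2/b$. At most $2k/b$ groups receive $b/2$ or more queries, and each yields at most one hit. The expected number of hits is thus at most $4k/b$. With probability at least $3/4$, there are at most $16k/b$ hits.

Now fix the marks. The run up to contact is determined by one bit per hit, saying whether $x>i$, because revealed marks and $a_m$ are known to have index at least $i$. These bits and the time of contact determine $i$. So at most $k2^{16k/b}\le k\sqrt{m/b}\le m/4$ values of $i$ lead to contact with at most $16k/b$ hits. Contact therefore has probability at most $1/2$. □

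Consequently, for $m\ge b^2$, the order $b\log m$ of the budget in Theorem 2.9 is necessary. Shuffling the first $\lfloor t\rfloor+1$ positions of a common vote forces $\Omega(t)$ queries under maximum displacement $t$. Together with Theorem 3.3, this shows that the last row of the table also holds for randomized algorithms with success probability $2/3$.

The next result concerns the dependence on large errors.

**Theorem 3.4.** *Let $b,g,h\ge1$ be integers with $bg\le m$. There are a profile and a distribution over true rankings such that some voter always has $T_i(b-1)\le2hbg^2$, while every randomized $k$-query algorithm misses the top $h$ candidates with probability at least $1-5k/(bg)$. If $b=1$, the probability is at least $1-k/g$.*

*Proof.* Again take $h$ copies. Each has candidates $c_1,\dots,c_{bg}$, split into $g$ groups of size $b$, and one extra candidate. Each copy owns $bg$ consecutive positions after position $h$, split into one block of $b$ consecutive positions per group.

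Choose $i\in[bg]$ uniformly, and treat the copies independently as follows. Mark $c_i$ and one uniform member of each other group. In copy $u$, give $c_i$ rank $u$, and send the unmarked group members to their own group's block. Send the other $g-1$ marks and the extra candidate to the $g$ blocks by a uniform bijection. Order each block uniformly.

Voter $i\le bg$ submits any fixed ranking that can arise from index $i$, and further votes are arbitrary. For the true index, errors exceeding $b-1$ occur only at the extra candidates and at the marks of the two rankings. There are at most $2g$ of these per copy, each with error at most $bg$. This gives the bound on $T_i(b-1)$.

Until a copy of $c_i$ is queried, each answer can be simulated from the bit saying whether the queried candidate is marked. An unmarked group member receives a uniform unused position in its own block. A mark or extra candidate receives a uniform block of its copy not yet assigned to such a candidate, and a uniform unused position there. So we may assume that the algorithm sees only these bits, and fix its randomness.

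Compare with the experiment in which all marks are independent and uniform, stopping if the simulation runs out of blocks. Say that a transcript *avoids* $i$ if it queries no copy of $c_i$ and finds no mark in any copy of the group of $c_i$. Such a transcript is at least as likely under index $i$ as in the comparison experiment, since its bits from that group become certain and the other groups are unaffected.

In the comparison experiment, at most $4k/b$ marks are found in expectation, as in the previous proof. So the expected number of indices not avoided is at most $k+b\cdot4k/b=5k$. If $b=1$, it is at most $k$. Averaging over $i$ proves the theorem. □

Take $k=200bL$ and $g=2000L$. When $m\ge10k$, Theorem 3.4 shows that the promise $\min_iT_i(b)\le T$ allows no better expected rank than $\Omega(1+T/(bL^2))$. In this range, Theorem 2.9 is optimal up to a factor $O(\log^2m)$. For the Footrule distance we obtain three regimes.

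**Corollary 3.5.** *Fix $k$ and $m$. Let $V(t)$ be the best worst-case expected rank achievable with $k$ queries, over all $n$, given that some vote is within Footrule distance $t$ of the truth. As $t\to\infty$, with constants depending on $k$ and $m$,*

$$V(t)=\begin{cases}\infty&\text{if }1\le k\le(\log m)/32,\\\Theta(t)&\text{if }200(\lceil\log m\rceil+2)\le k<m,\\\Theta(\sqrt t)&\text{if }k\ge m.\end{cases}$$

*Proof.* The first case is Theorem 3.3 with $b=1$. The second follows from Theorem 2.9 and from Theorem 3.4 with $b=1$, $g=m$ and $h=\lfloor t/(2m^2)\rfloor$.

The third case follows the argument of [JMW17]. Let $h=\lfloor\sqrt t\rfloor$, and assume $n\ge h$, as otherwise any candidate will do. Query a uniform candidate from the first $h$ of each vote. The one taken from the good vote has expected rank at most $(h+1)/2+t/h$. Conversely, let all votes agree and let the truth shuffle their first $h$ positions uniformly. Then $k$ queries miss the top $\lfloor h/(2k)\rfloor$ with probability at least $1/2$. □

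## 4 Conclusion and further directions

With exact rank queries, the true winner can be found from a panel containing a single good voter, at a cost logarithmic in the size of the panel. One deterministic algorithm is optimal up to a constant for all symmetric norms at once.

The logarithmic cost depends on both the goal and the kind of query, even when one vote is exact. If vote $i$ is the identity with positions $i$ and $i+d$ exchanged, where $d\ge m$, then each query tests at most one vote. Deterministically recovering the truth to Footrule distance less than $2d$ then takes $m-1$ queries. On the profile of Lemma 3.1(b), a pairwise comparison won by the smaller index rules out only one vote, so comparisons need $m-1$ queries to find the winner. Rank queries that an adversary may perturb by one also need $\Omega(m)$ on that profile, since every losing candidate $j$ can be reported at $j+1$.

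This leaves the question of what is possible when the answers have independent random noise. We have also not determined the randomized complexity of finding the winner for general symmetric norms. Finally, under the Footrule distance with $200L\le k\le m/10$, our bounds on the expected rank are $\Omega(1+t/k^2)$ and $O(1+t\log m/k)$, and the exact dependence on $k$ remains open.
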